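# Optimal Committees in Proof of Stake Governance with Power Costs and Many Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the committee selection problem of Birmpas, Lazos, Markakis and Penna. Each of $n$ delegation representatives (DReps) votes correctly with probability $1/2+x_i$, where $x_i$ is her effort, and the total cost of effort is limited by a budget. They bounded the probability of a correct outcome by $1/2+\|\mathbf x\|_1$, which settles concave costs, and left convex costs open.

We solve the problem exactly for the costs $x^\beta$ when $n$ is large. Let $m$ be the largest odd number not exceeding $n$. Suppose that $\beta\le\bar\beta$, that $n\ge n_0(\bar\beta)$, and that the budget is too small to make one DRep infallible. Then every optimal effort vector either gives the whole budget to one DRep or divides it equally among $m$ of them. We do not compute $n_0$, but we show that it must depend on $\bar\beta$. As a consequence, for all large $n$ we find the largest $p$ for which the bound $1/2+\|\mathbf x\|_p$ is valid. It is strictly greater than $2$. For power costs and equal efforts, we also compare any two committee sizes, with no restriction on $n$.

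## 1 Introduction

A community that pays for advice can fund a few well-informed advisers or many moderately informed ones. Condorcet's jury theorem favors large groups when competence is free. It gives no answer when every additional member reduces the resources available to the others.

Proof-of-Stake governance is a concrete instance of this trade-off. Stakeholders delegate their votes to representatives, who must study technical proposals and are compensated from a fixed budget. Birmpas, Lazos, Markakis and Penna [3] modeled this situation and proposed a benchmark for reward schemes: the largest probability of a correct decision that the budget can buy. Their general bound [3, Theorem 5] says that a committee with efforts $x_1,\dots,x_n$ is no better than one DRep with effort $x_1+\dots+x_n$. Hence one DRep is optimal for concave costs.

For the convex costs $x^\beta$, they compare one DRep with three DReps of equal effort, and they pose the general case as an open problem. It has two parts. One must choose the size of the committee, and one must decide whether unequal efforts can help. The second part is harder, because the winning coalitions change with the efforts and the objective is not concave.

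### 1.1 Contribution

Section 2 recalls the model. In Section 3 we treat power costs under equal efforts, for every $n$. The best size is $1$ or $m$, the largest odd number not exceeding $n$. Between any two sizes, the preference switches at most once as the budget grows (Theorem 1).

Section 4 allows arbitrary efforts. We first bound every committee by a symmetric committee of fractional size (Theorem 2). We then prove our main result (Theorem 3). If $\beta\le\bar\beta$ and $n\ge n_0(\bar\beta)$, one of the two symmetric committees above is exactly optimal, whatever the budget. For all large $n$, this gives the best possible version of the bound of [3] among $\ell_p$ norms:

$$P_{succ}(\mathbf x)\le \frac12+\|\mathbf x\|_{\beta_m},\qquad \beta_m=\frac{\ln m}{\ln\left(m2^{1-m}\binom{m-1}{(m-1)/2}\right)}=2+\frac{2\ln(\pi/2)+o(1)}{\ln n}.$$

The size condition in Theorem 3 cannot be dropped. For every even $n\ge4$ and all sufficiently large $\beta$, there is a budget at which unequal efforts beat every symmetric committee (Theorem 4).

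### 1.2 Related work

The closest work is [3]. Beccuti and Schneider [2] add strategic voting to its model, with linear costs. Gersbach, Mamageishvili and Tejada [5] study committee size when information acquisition is financed by transfers. Arrhenius and Markström [1] compare one voter with a homogeneous group that shares a time budget. They identify the slopes, called $\mu_k$ below, that decide this comparison for small budgets. To our knowledge, the optimum over unequal efforts had not been determined for costs $x^\beta$ with $\beta>2$.

Upper bounds also come from hypothesis testing, since the accuracy of an optimally weighted vote [10] is a total variation distance. The Bhattacharyya bound gives $P_{succ}\le1/2+\|\mathbf x\|_2$, an inequality found in Kontorovich [8]. This already improves on [3] and settles $\beta\le2$ for every $n$. Smirnov [11] determines the distance between Bernoulli products up to constant factors. A further bound follows from the composition theorem for Gaussian differential privacy [4, 9], and we compare with it in Section 4.1. None of these bounds is exact for a majority of three or more fallible voters, so they cannot certify that such a majority is optimal.

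Some of our tools are borrowed. Vu [12, Lemma A.1] bounds Rademacher sums with bounded coefficients by using a majorant of $|x|$ that is exact at the odd integers. Our proof of Theorem 2 carries this idea over to biased votes, using the Graham–Vaaler minorant of the exponential [6]. The constants $1/2$ and $1$ in Lemma 2 are Wallace's bounds for Student's distribution [13]. We include proofs of the forms that we need.

## 2 The delegation model

There are $n\ge3$ DReps. DRep $i$ chooses an effort $x_i\in[0,1/2]$ at cost $c(x_i)$ and receives voting weight proportional to $x_i$. Her vote $X_i$ equals $1$ (correct) with probability $1/2+x_i$, and $-1$ otherwise. The votes are independent. We call $a_i=2x_i=\mathbb EX_i$ her *bias*.

**Objective.** Ties are broken by a fair coin, so
$$P_{succ}(\mathbf x)=\Pr\Big[\sum_i x_iX_i>0\Big]+\tfrac12\Pr\Big[\sum_i x_iX_i=0\Big].$$

**Optimization benchmark.** $OPT(c,B)$ is the optimal value of $P_{succ}(\mathbf x)$ subject to $\sum_i c(x_i)\le B$. For $c(x)=x^\beta$ the constraint reads $\|\mathbf a\|_\beta\le b$, where $b=2B^{1/\beta}$. If $B\ge2^{-\beta}$, one DRep can be made infallible and the problem is trivial.

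**Optimal weights.** For biases below $1$, put
$$\ell_i=\operatorname{artanh}a_i,\qquad \lambda(a)=-\tfrac12\ln(1-a^2),\qquad \lambda_i=\lambda(a_i)=\ln\cosh\ell_i,\qquad \Lambda=\sum_i\lambda_i .$$
Let $L=\sum_i\ell_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. The vote profile equals a given sign vector $\varepsilon$ with probability $2^{-n}e^{L(\varepsilon)-\Lambda}$. Under any weights, the conditional error probabilities at $\varepsilon$ and $-\varepsilon$ add up to one. Therefore
$$P_{succ}(\mathbf x)\le\frac{1+T(\mathbf a)}2,\qquad\text{where}\quad 1-T(\mathbf a)=e^{-\Lambda}\,\mathbb E e^{-|L|}.\tag{1}$$
The weights $\ell_i$ attain this bound [10]. In particular, equality holds when all nonzero efforts are equal. We prove our upper bounds for $T$, so they hold for every choice of voting weights.

**Symmetric committees.** For real $\kappa\ge1$, define
$$M_\kappa(a)=\mu_\kappa\int_0^a(1-s^2)^{(\kappa-1)/2}\,ds,\qquad \mu_\kappa=\frac{2\,\Gamma(\kappa/2+1)}{\sqrt\pi\,\Gamma((\kappa+1)/2)}.\tag{2}$$
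Then $M_\kappa(1)=1$, and $\mu_k=k2^{1-k}\binom{k-1}{(k-1)/2}$ for odd $k$. Let $k^\circ$ be the largest odd number not exceeding $k$, and put $m=n^\circ$. By the beta integral for binomial tails, $k$ DReps of bias $a$ succeed with probability $(1+M_{k^\circ}(a))/2$. We also set
$$\beta_m=\ln m/\ln\mu_m.\tag{3}$$
Stirling's formula gives $\frac\pi2\mu_\kappa^2=\kappa+\frac12+o(1)$, and with it the expansion of $\beta_m$ stated in Section 1.1.

## 3 Warmup: Committees with Equal Efforts

The rate at which members can be traded for bias is
$$\mathcal E(a,\kappa)=\frac{\kappa\,\partial_\kappa M_\kappa(a)}{a\,\partial_aM_\kappa(a)}.$$

**Lemma 1.** *For $0<a<1$ and $\kappa\ge1$, the function $\mathcal E$ is strictly decreasing in $a$ and strictly increasing in $\kappa$.*

The proof is in Appendix A.1. The lemma yields the comparison of committee sizes asked for in [3, Section 5.4].

**Theorem 1.** *Let $c(x)=x^\beta$ with $\beta>0$, and consider committees whose members share the budget $B$ equally.*

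1. *If $0<B<2^{-\beta}$, every best size among $1,\dots,n$ is $1$ or $m$.*
2. *Let $k<l$ be positive integers. There is $B^*\in[0,k2^{-\beta})$ such that size $l$ is strictly better than size $k$ for $0<B<B^*$, and strictly worse for $B^*<B<k2^{-\beta}$. Moreover, $B^*>0$ if and only if $\beta\ln(\mu_{l^\circ}/\mu_{k^\circ})>\ln(l/k)$.*

*Proof.* An even size is strictly worse than the preceding odd size. The derivative of $M_\kappa(b\kappa^{-1/\beta})$ in $\kappa$ has the sign of $\mathcal E(b\kappa^{-1/\beta},\kappa)-1/\beta$, which strictly increases with $\kappa$. So the maximum on $[1,m]$ is attained only at endpoints. This proves the first part.

For the second part we may assume $k^\circ<l^\circ$. For $z\in(0,1)$ let $\alpha_\kappa=M_\kappa^{-1}(z)$. Implicit differentiation gives
$$\ln\frac{\alpha_{k^\circ}}{\alpha_{l^\circ}}=\int_{k^\circ}^{l^\circ}\mathcal E(\alpha_\kappa,\kappa)\,\frac{d\kappa}\kappa .$$
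This strictly decreases in $z$, from $\ln(\mu_{l^\circ}/\mu_{k^\circ})$ to $0$. Take $z=M_{k^\circ}(bk^{-1/\beta})$, which increases with $B$. Size $l$ is strictly better exactly when the displayed quantity exceeds $\ln(l/k)/\beta$, and strictly worse when it is smaller. ∎

For $(k,l)=(1,3)$ we recover the threshold $\beta_3\approx2.7095$ of [3, Theorem 8]. We also have $\beta_5\approx2.560$ and $\beta_7\approx2.486$. So for $c(x)=x^{2.5}$ and $B<2^{-2.5}$, one DRep always beats three and five, but she loses to seven when the budget is small.

**Remark 1.** Since $\mu_{k+2}/\mu_k=(k+2)/(k+1)$, the ratio $\mu_{k^\circ}/k$ is nonincreasing in $k$. Hence $B^*=0$ for linear costs. This proves the monotonicity conjectured in [3, Assumption 1] for committees that spend the whole budget. That restriction is needed. With $c(x)=x$ and $B=1/2$, effort $1/6$ allows three DReps and success probability $20/27$, while effort $0.17$ allows two DReps and success probability $0.67$.

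## 4 Optimal Solutions

We now allow arbitrary efforts, ordered so that $a_1\ge\dots\ge a_n$.

### 4.1 General Bounds

A committee is no better than a suitable fractional number of copies of its best member.

**Theorem 2.** *If $0<a_1<1$, then $T(\mathbf a)\le M_\kappa(a_1)$, where $\kappa=\Lambda/\lambda_1$. Equality holds for every symmetric committee of odd size.*

The proof is in Appendix A.2. It is convenient to restate the bound on a Gaussian scale. Let $Z=G^2/2$, where $G$ is standard normal with distribution function $\Phi$. Define $I(\mathbf a)$, $Q_\kappa$ and $\theta$ by
$$\Pr[Z\le I(\mathbf a)]=T(\mathbf a),\qquad \Pr[Z\le Q_\kappa(\lambda(a))]=M_\kappa(a),\qquad \theta(y,\kappa)=\frac{Q_\kappa(y)}y-\kappa .$$
Theorem 2 then says
$$I(\mathbf a)\le\Lambda+\theta(\lambda_1,\Lambda/\lambda_1)\,\lambda_1.\tag{4}$$

**Lemma 2.** *The function $\theta$ extends continuously to $[0,\infty)\times[1,\infty)$, with $\theta(0,\kappa)=\frac\pi2\mu_\kappa^2-\kappa$. It takes values in $[1/2,1]$, is nondecreasing in $y$, and is strictly decreasing in $\kappa$. It tends to $1/2$ when $y\to0$ and $\kappa\to\infty$ together.*

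The proof is in Appendix A.3. Replacing $\theta(\lambda_1,\kappa)$ by $\theta(\lambda_1,1)$ in (4) gives $I(\mathbf a)\le Q_1(\lambda_1)+\sum_{i\ge2}\lambda_i$, which has the following explicit form.

**Corollary 1.** *If $x_1<1/2$ is the largest effort, then*
$$P_{succ}(\mathbf x)\le\Phi\left(\sqrt{\Phi^{-1}(1/2+x_1)^2+\sum_{i\ge2}\ln\frac1{1-4x_i^2}}\right).$$

On this scale, the Bhattacharyya bound is $I\le Q_1(\Lambda)$, and Gaussian composition gives $I\le\sum_iQ_1(\lambda_i)$. Our bound implies both, because $Q_1(y)/y$ is nondecreasing and at least $\pi/2$.

### 4.2 Power costs and large $n$: One DRep or the largest odd committee

**Theorem 3.** *For every $\bar\beta>0$ there is $n_0$ such that the following holds for all $n\ge n_0$, all $0<\beta\le\bar\beta$ and all $0<B<2^{-\beta}$. With $c(x)=x^\beta$ and $b=2B^{1/\beta}$,*
$$OPT(c,B)=\frac12+\frac12\max\left\{b,\ M_m\big(bm^{-1/\beta}\big)\right\}.$$
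*In every optimal solution, either one DRep exerts effort $B^{1/\beta}$, or $m$ DReps exert effort $(B/m)^{1/\beta}$ each. All other efforts are zero.*

*Proof Idea.* The full proof is in Appendix A.4. We take a solution that is at least as good as both candidates and look at the largest share of the budget. A share just below one is wasteful, because the other DReps almost never overturn the leader's vote. Intermediate shares are excluded by (4). At the critical exponent, spreading a share over all DReps multiplies its contribution to $\Lambda$ by about $\pi/2$, while (4) gives a small leader a factor of only about $3/2$. Once all shares are small, a Fourier estimate shows that $m$ efforts are almost equal and that any remaining effort is almost zero. A local comparison with simple majority makes this exact.

Theorem 1 tells us which candidate wins. If $\beta\le\beta_m$, it is always the single DRep. If $\beta>\beta_m$, the committee of size $m$ wins below one threshold budget and the single DRep wins above it.

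**Corollary 2.** *For all sufficiently large $n$ and all $\mathbf x\in[0,1/2]^n$,*
$$P_{succ}(\mathbf x)\le\tfrac12+\|\mathbf x\|_{\beta_m}.$$
*The inequality fails for some $\mathbf x$ if $\beta_m$ is replaced by any larger exponent.*

*Proof.* We may assume $0<\|\mathbf x\|_{\beta_m}<1/2$. Apply Theorem 3 with $\bar\beta=3$ and $\beta=\beta_m$. Since $m^{1/\beta_m}=\mu_m$ and $M_m(a)\le\mu_ma$, the maximum equals $b$. For $p>\beta_m$, give $m$ DReps the effort $x\to0$. Then $P_{succ}-1/2\sim\mu_mx$, whereas $\|\mathbf x\|_p=m^{1/p}x$ and $m^{1/p}<\mu_m$. ∎

**Remark 2.** When the committee of size $m$ is optimal, it is an equilibrium of the Threshold($m$) mechanism [3, Corollary 1]. No reward scheme that respects the budget and gives nonnegative utilities then has a better pure equilibrium, symmetric or not.

### 4.3 Very steep costs: Unequal efforts can win

**Theorem 4.** *Fix an even $n\ge4$. For every sufficiently large $\beta$, there is a budget $B<2^{-\beta}$ at which no symmetric committee is optimal for $c(x)=x^\beta$.*

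*Proof.* Write $n=2j$ and $\eta=\beta^{1-j}$, and let $\beta\to\infty$. Take $a_1^\beta=1-n\eta$ and $a_i^\beta=\eta$ for $i\ge2$, so that $b^\beta=1-\eta$. DRep 1 errs with probability $e_1=O(\beta^{-j})$, and each other DRep errs with probability $e_2=O(\ln\beta/\beta)$.

For large $\beta$ we have $a_2<a_1<3a_2$. So the vote fails only if at least $j+1$ of the others err, or if DRep 1 and at least $j-1$ of the others err. This has probability $O(e_2^{j+1}+e_1e_2^{j-1})=o(\beta^{-j})$.

A single DRep fails with probability $(1-b)/2\ge\beta^{-j}/2$. In the symmetric committee of size $m=2j-1$, each member errs with probability $\Omega(1/\beta)$, so the vote fails with probability $\Omega(\beta^{-j})$. By Theorem 1, the other sizes do no better. ∎

## 5 Conclusions

Under power costs with enough candidates, neither an intermediate committee size nor a mix of effort levels is optimal, at any budget below the cost of one infallible DRep. Our proof does not give a practical value of $n_0$. We also do not know whether Corollary 2 holds for every $n\ge3$. Theorem 4 does not rule this out, since its examples need large $\beta$.

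## A Appendix with Omitted Proofs

### A.1 Proof of Lemma 1

Substituting $y=\lambda(s)$ in (2) gives $M_\kappa(a)=\Pr[Y\le\lambda(a)]$, where $Y$ has density
$$f(y)=\frac{\mu_\kappa\,e^{-(\kappa+1/2)y}}{\sqrt{2\sinh y}},\qquad y>0.$$
With $\bar y=\mathbb EY$, we have $\partial_\kappa f=(\bar y-y)f$. Also $f'=-Uf$, where $U=\kappa+\frac12+\frac12\coth y$.

The density of $Z$ is $f_Z(z)=e^{-z}/\sqrt{\pi z}$. For $\nu>0$, the ratio of $f$ to the density of $Z/\nu$ is proportional to
$$e^{(\nu-\kappa-1/2)y}\sqrt{y/\sinh y}.\tag{5}$$
This is decreasing for $\nu=\kappa+1/2$ and increasing for $\nu=\kappa+1$. Hence, in the stochastic order,
$$Z/(\kappa+1)\le Y\le Z/(\kappa+1/2).\tag{6}$$

We use the following *sign rule*. Suppose a function on $(0,\infty)$ tends to zero at both ends, and its derivative has the sign of a strictly concave function. Then, once the function is positive, it stays nonnegative. Indeed, it first decreases from zero, then increases, and then decreases to zero, where a phase may be empty.

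Let $\tau(y)=\partial_\kappa\Pr[Y\le y]/f(y)$. Then $(\tau f)'=(\bar y-y)f$, and $\tau f$ vanishes at both ends, so $\tau>0$. For $\nu>0$,
$$\frac{((\nu y-\tau)f)'}f=\nu-\nu yU-\bar y+y .$$
This is strictly concave, because $y\coth y$ is strictly convex. By the sign rule, $\tau(y)/y$ is nonincreasing. Its limit at zero is $2\bar y$, which is less than $1/\kappa$ by (6).

Put $\sigma=\kappa\tau$. By the above, $y-\sigma=y(1-\sigma/y)$ is strictly increasing. Differentiating the equation $\sigma'-U\sigma=\kappa\bar y-\kappa y$ in $\kappa$ gives
$$(f\,\partial_\kappa\sigma)'=\big(\partial_\kappa(\kappa\bar y)-(y-\sigma)\big)f .$$
The function $f\partial_\kappa\sigma=\partial_\kappa(\sigma f)-(\bar y-y)\sigma f$ vanishes at both ends. Its derivative must therefore change sign, and it does so once, from positive to negative. So $\partial_\kappa\sigma>0$.

Finally, with $y=\lambda(a)$,
$$\mathcal E(a,\kappa)=\frac{\sigma(y)}y\cdot\frac y{e^{2y}-1}.$$
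The second factor is strictly decreasing in $y$, and both claims follow. ∎

### A.2 Proof of Theorem 2

Put $h=\ell_1$, $u_i=\ell_i/h\in[0,1]$ and $\phi(z)=\prod_i\cos(u_iz)$. Define
$$W(z)=\frac{(1-z/\pi)\sinh h\cos z+(h/\pi)\cosh h\sin z}{\sinh^2h+\sin^2z},\qquad F(y)=\frac2\pi\int_0^\pi W(z)\cos(zy)\,dz .$$
This $F$ is the minorant of [6]. We first verify that $F(y)\le e^{-h|y|}$.

We have $W(z)=\operatorname{Re}g(h+iz)$ for $g(\zeta)=(1+i\zeta/\pi)/\sinh\zeta$. So, for $y\ge0$,
$$F(y)=\frac1\pi\operatorname{Im}\int_h^{h+i\pi}g(\zeta)\big(e^{(\zeta-h)y}+e^{-(\zeta-h)y}\big)\,d\zeta .$$
In the strip $0\le\operatorname{Im}\zeta\le\pi$, the only pole of $g$ is at $0$, with residue $1$. Deform the path onto the boundary of the strip, leftwards for the first exponential and rightwards for the second. The indentation above $0$ contributes $e^{-hy}$. With $k(x)=x/\sinh x$, we have $\operatorname{Im}g(x)=k(x)/\pi$ and $g(x+i\pi)=-ik(x)/\pi$ for real $x$. This gives
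$$F(y)=e^{-hy}-\frac{1+\cos\pi y}{\pi^2}\int_0^\infty e^{-sy}\big(k(h-s)-k(h+s)\big)\,ds .$$
The last integral is nonnegative, since $k$ is even and decreasing in $|x|$. As $F$ is even, it is a minorant, and so
$$\mathbb Ee^{-|L|}\ge\mathbb EF(L/h)=\frac2\pi\int_0^\pi W(z)\phi(z)\,dz .$$

Let $0\le z<\pi/2$. We use three facts.

- Since $u_iz\le u_i(\pi-z)\le\pi-u_iz$, we have $|\phi(\pi-z)|\le\phi(z)$.
- Since $\tan z\ge z$ and $h\ge\tanh h$, we have $W(\pi-z)\ge0$.
- Since $-x^{-2}\ln\cos x$ is increasing, $\cos(u_iz)\ge(\cos z)^{u_i^2}$. Since $x^{-2}\ln\cosh x$ is decreasing, $u_i^2\le\lambda_i/\lambda_1$. Together these give $\phi(z)\ge\cos^\kappa z$.

Now fold the integral at $\pi/2$, compute $W(z)-W(\pi-z)$, and use $e^\Lambda=\cosh^\kappa h$. By (1),
$$1-T(\mathbf a)\ge\frac2\pi\int_0^{\pi/2}\Big(\frac{\cos z}{\cosh h}\Big)^\kappa\frac{\sinh h\cos z}{\sinh^2h+\sin^2z}\,dz=\frac2\pi\int_0^{\arccos a_1}\Big(1-\frac{a_1^2}{\cos^2\alpha}\Big)^{\kappa/2}d\alpha ,$$
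where we substituted $\sin z=\sinh h\tan\alpha$.

Take a random point $p$ in the unit disc with density proportional to $(1-|p|^2)^{\kappa/2-1}$. In polar coordinates, the last expression is $\Pr[|p_1|>a_1]$. The density of $p_1$ is proportional to $(1-s^2)^{(\kappa-1)/2}$, so this probability is $1-M_\kappa(a_1)$. ∎

### A.3 Proof of Lemma 2

We keep the notation of Appendix A.1, so that $\Pr[Z\le Q_\kappa(y)]=\Pr[Y\le y]$. The bounds $1/2\le\theta\le1$ are (6). As $y\to0$, we have $\Pr[Y\le y]\sim\mu_\kappa\sqrt{2y}$, locally uniformly in $\kappa$, and $\Pr[Z\le y]\sim2\sqrt{y/\pi}$. This gives the continuous extension.

The logarithm of (5) is strictly concave. So the sign rule applies to $\Pr[Y\le y]-\Pr[Z\le\nu y]$ for every $\nu>0$. It follows that $Q_\kappa(y)/y$ is nondecreasing.

Fix $y>0$, put $q=Q_\kappa(y)$, and couple the variables by $Z=Q_\kappa(Y)$. The variable $Y-(y/q)Z$ is nonnegative on the event $A=\{Y\le y\}$ and nonpositive off it. It is not almost surely zero, because (5) is never constant. Hence its covariance with $\mathbf 1_A$ is positive, and
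$$f_Z(q)\,\partial_\kappa Q_\kappa(y)=-\operatorname{Cov}(Y,\mathbf 1_A)<-\frac yq\operatorname{Cov}(Z,\mathbf 1_A)=y f_Z(q).$$
The last equality uses $(zf_Z)'=(\frac12-z)f_Z$. Thus $\partial_\kappa\theta<0$ for $y>0$.

By continuity, $\theta(0,\cdot)$ is nonincreasing. It is analytic, starts at $\pi/2-1$ and tends to $1/2$, so it is strictly decreasing. Finally, the upper limit of $\theta$ as $y\to0$ and $\kappa\to\infty$ is at most $\theta(0,\kappa_0)$ for every fixed $\kappa_0$. So the limit is $1/2$. ∎

### A.4 Proof of Theorem 3

Let $b=\|\mathbf a\|_\beta\in(0,1)$, and suppose that $\mathbf a$ is not a symmetric committee of size $1$ or $m$. We show that, for large $n$,
$$T(\mathbf a)<\max\{b,M_m(t)\},\qquad t=bm^{-1/\beta}.$$
By (1) this suffices, because the right side is attained and is strictly increasing in $b$.

Assume $\bar\beta\ge3$, and suppose that there are counterexamples along a sequence $n\to\infty$. Both $\beta$ and $b$ may depend on $n$. We pass to subsequences freely and always take $n$ large.

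By appending a zero, we may assume that $n=m+1$ is even. We may also assume $\beta\ge\beta_m$. Indeed, if $\beta<\beta_m$, then $T(\mathbf a)\ge b\ge\|\mathbf a\|_{\beta_m}$. At exponent $\beta_m$ the maximum equals its first term, so $\mathbf a$ is a counterexample there too.

**Notation.** Positive constants $C,\gamma$, and those implicit in $O(\cdot)$, do not depend on $n$ and may change from line to line. The symbol $\xi$ denotes any quantity with $|\xi|\le Cn^{-\gamma}$, uniformly in its indices and arguments. Put
$$r=2/\beta,\quad d=1-r,\quad \rho=m^d,\quad s_i=(a_i/b)^\beta,\quad \Lambda_*=m\lambda(t),\quad \Lambda'=\Lambda-\lambda_1 .$$
The budget shares $s_i$ sum to one, and $a_i^2=b^2s_i^r$. We have $t=\xi$ and $\Lambda_*\ge\rho b^2/2$. Also $\rho\ge m/\mu_m^2\to\pi/2$, so $d\ge\gamma/\ln n$. In particular, $\xi/d$ is again of the form $\xi$.

Write $\kappa=\Lambda/\lambda_1$ and $\theta=\theta(\lambda_1,\kappa)$. Since $\mathbf a$ is a counterexample and $Q_m(\lambda(t))\ge\Lambda_*$, inequality (4) gives
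$$J:=\max\{Q_1(\lambda(b)),\Lambda_*\}\le(1+\theta)\lambda_1+\Lambda'.\tag{7}$$
By Hölder's inequality, every $A\subseteq\{2,\dots,n\}$ satisfies
$$\sum_{i\in A}a_i^2\le\rho b^2\Big(\sum_{i\in A}s_i\Big)^r\le2\Lambda_*\Big(\sum_{i\in A}s_i\Big)^r.\tag{8}$$

#### Step 1: A constraint on the leading DRep

We claim that
$$(1+\theta)\lambda_1\ge r s_1\Lambda_*.\tag{9}$$
Let $\psi(s)=-\frac12\ln(1-b^2s^r)$, so that $\lambda_i=\psi(s_i)$. Differentiation shows that $s\psi'\ge r\psi$, and that $\psi''$ has the sign of $b^2s^r-d$. So $\psi$ is first concave and then possibly convex. The point $1/m$ lies in the concave part, because $t^2<d$.

Let $\chi$ be the tangent to $\psi$ at $1/m$. Its slope satisfies $\chi'\ge r\Lambda_*$, and $\chi(0)\ge0$. If (9) fails, then
$$\psi(s_1)\le(1+\theta)\lambda_1<s_1\chi'\le\chi(s_1).$$
By the shape of $\psi$, it follows that $\psi\le\chi$ on all of $[0,s_1]$. Summing over the $m$ indices $i\ge2$ gives $\Lambda'\le\Lambda_*-s_1\chi'<\Lambda_*-(1+\theta)\lambda_1$. This contradicts (7).

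#### Step 2: All budget shares are small

We may assume that $s_1$ converges to some $s\in[0,1]$.

*Case $s=1$.* Let $\eta=1-s_1$, which is positive and tends to zero. For $i\ge2$ we have $a_i\le\eta^{1/\bar\beta}$, and so $\ell_i\le2a_i$. By (8) and (9),
$$\sigma^2:=\sum_{i\ge2}\ell_i^2\le C\lambda_1\eta^{2/\beta}.$$
Since $\lambda_1\le\min\{\ell_1,\ell_1^2\}$, both $\sigma$ and $\sigma^2$ are at most $C\ell_1\eta^{1/\beta}$.

The mean of $L'=\sum_{i\ge2}\ell_iX_i$ lies in $[0,\sigma^2]$. By Hoeffding's inequality [7], its centered part has $L^p$ norm at most $C\sigma$, where $p=2\bar\beta$. Hence $\mathbb E|L'|^p\le C\ell_1^p\eta^2$.

From (1) we have $T=e^{-\Lambda}\mathbb E|\sinh L|$. Averaging over $\varepsilon_1$ turns this into $T=\mathbb E\max\{a_1,\tanh|L'|\}$. By concavity of $\tanh$ and the inequality $(1-a_1^2)\ell_1\le a_1$,
$$T-a_1\le(1-a_1^2)\,\mathbb E(|L'|-\ell_1)_+\le(1-a_1^2)\,\ell_1^{1-p}\,\mathbb E|L'|^p\le Cb\eta^2 .$$
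But $b-a_1\ge b\eta/\beta$. So $T<b$, a contradiction.

*Case $0<s<1$.* All biases are bounded away from $1$, so $\lambda_i=a_i^2/2+O(a_i^4)$. Thus $\lambda_1=\Theta(b^2)$. Now (9) gives $\rho=O(1)$, and hence $r\to1$. By (7) and (8), also $J=\Theta(b^2)$.

Fix $\eta>0$. An index with $s_i\ge\eta$ has $\lambda_i\le s_i^r\lambda(b)\le(1+o(1))s_iJ$. Let the indices $i\ge2$ with $s_i<\eta$ have total share $w$. By (8), they contribute at most $(1+O(\eta^r))w^r\Lambda_*\le(w+O(\eta)+o(1))J$ to $\Lambda'$. Since $\eta$ is arbitrary,
$$\Lambda'\le(1-s+o(1))J.$$
The function $Q_1(\lambda(a))/a^2$ is nondecreasing by Lemma 2, so $Q_1(\lambda_1)\le(s+o(1))J$. Rewrite (7) as
$$J\le Q_1(\lambda_1)+\Lambda'-\big[\theta(\lambda_1,1)-\theta(\lambda_1,\kappa)\big]\lambda_1 .$$
The bracket is nonnegative, so $\Lambda'\ge(1-s-o(1))J$. Thus $\kappa=1+\Lambda'/\lambda_1$ is bounded away from $1$. As $\lambda_1$ is bounded, Lemma 2 and compactness show that the bracket is bounded away from zero. We obtain $J\le(1-\gamma+o(1))J$, a contradiction.

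*Case $s=0$.* Now $\lambda_1=(1+o(1))b^2s_1^r/2\to0$, and (7) gives $\kappa+1\ge\Lambda_*/\lambda_1\to\infty$. So $\theta\to1/2$, and (9) yields
$$r(ms_1)^d\le3/2+o(1).$$
If $s_1\ge m^{-1/20}$ along a subsequence, then $r\rho^{19/20}\le3/2+o(1)$. This forces $\rho=O(1)$ and $r\to1$, and then $(\pi/2)^{19/20}\le3/2$. However, $(\pi/2)^{19/20}>1.53$.

We conclude that $s_1<m^{-1/20}$.

#### Step 3: The efforts are almost symmetric

Put $v_i=a_i/t$. Then $\sum_iv_i^\beta=m$, and Step 2 gives $v_1\le m^{0.475}$ and $a_1=\xi$. Define
$$\Delta=m-\sum_iv_i^2,\qquad V=\sum_i(v_i-1)^2 .$$

*The cost of unequal efforts.* Let $D(v)=rv^\beta-v^2+d$. We have $D(1)=D'(1)=0$, and $D''$ is increasing. So $R(v)=D(v)/(v-1)^2$, extended continuously at $1$, is increasing. For $0<v\le1$, the inequalities $v^{\beta-2}\ge1+(\beta-2)\ln v$ and $2\ln v\ge v-1/v$ give
$$D(v)\ge d(1-v^2+2v^2\ln v)\ge d(1+v)(1-v)^2.$$
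Hence $R(v)\ge d(1+\min\{v,1\})$ for all $v\ge0$. Summing $D(v_i)$, we obtain
$$\Delta+d=\sum_iR(v_i)(v_i-1)^2\ge dV+d\sum_i\min\{v_i,1\}(v_i-1)^2.\tag{10}$$
In particular, $\Delta\ge-1$ and $V\le1+\Delta/d$. Since $2\sum_i(v_i-1)=-\Delta-1-V$, it follows that
$$K:=1+V+\Big|\sum_i(v_i-1)\Big|\le C(2+\Delta)\ln n .$$
By (7) we have $\Lambda+\lambda_1\ge\Lambda_*$. Together with $\lambda_i=(1+\xi)t^2v_i^2/2$, this gives $\Delta\le\xi n$. So also $V=\xi n$.

*A Fourier comparison.* Let $h=\operatorname{artanh}t$, $u(v)=\operatorname{artanh}(tv)/h$, $u_i=u(v_i)=\ell_i/h$, and $\phi(\omega)=\prod_i\cos(u_i\omega)$. On $[0,\max\{1,v_1\}]$ we have $u'=1+\xi$ and $u''=O(t^2v)$. We use (1) and the identity
$$e^{-h|y|}=\frac h\pi\int_{\mathbb R}\frac{\cos\omega y}{h^2+\omega^2}\,d\omega .$$
They turn the hypothesis $T(\mathbf a)\ge M_m(t)$ into
$$\int_{\mathbb R}\frac{e^{\Lambda_*-\Lambda}\phi(\omega)-\cos^m\omega}{h^2+\omega^2}\,d\omega\le0.\tag{11}$$

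First let $|\omega|\le\omega_0:=n^{-0.48}$, and put $g(v)=\ln\cosh(hu(v))-\ln\cos(\omega u(v))$. On the interval above, both $hu$ and $\omega u$ are of the form $\xi$. Hence $g''=(h^2+\omega^2)(1+\xi)$, while $g(0)=g'(0)=0$. Apply Taylor's formula at $v=1$ to $g(v)/(h^2+\omega^2)-v^2/2$. This gives
$$mg(1)-\sum_ig(v_i)=(h^2+\omega^2)(\Delta/2+\xi K).$$
By the bound on $K$,
$$e^{\Lambda_*-\Lambda}\phi(\omega)=\cos^m\omega\cdot\exp\Big((h^2+\omega^2)\big(\Delta/2+\xi(2+\Delta)\big)\Big).\tag{12}$$
Since $e^x-1\ge x$, this range contributes to (11) at least
$$\sqrt{2\pi/n}\,\big(\Delta/2+\xi(2+\Delta)\big).\tag{13}$$
At $\omega=0$, equation (12) gives $\Lambda_*-\Lambda\ge-h^2$. We also know that $\Lambda_*-\Lambda\le\lambda_1$. So $e^{\Lambda_*-\Lambda}=1+\xi$.

Because $V=\xi n$, we can choose $n/2$ indices with $u_i\in[1/2,3/2]$. Their factors show that the range $\omega_0\le|\omega|\le\pi/2$ contributes $O(ne^{-\gamma n^{0.04}})$ to (11). By the AM–GM inequality, $|\phi(\omega)|$ is at most the average of $|\cos u_i\omega|^{n/2}$ over these indices. So its integral over any interval of length $\pi$ is $O(n^{-1/2})$, and the same holds for $|\cos^m\omega|$. Therefore, for every $H\ge\pi/2$,
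$$\text{the range }|\omega|\ge H\text{ contributes }O\big(1/(H\sqrt n)\big)\text{ to (11)}.\tag{14}$$
Taking $H=\pi/2$ and comparing with (13), we find $\Delta=O(1)$. Hence $K=O(\ln n)$.

*The remaining peaks.* Put $\delta_i=u_i-1$. The bounds on $u'$ and $u''$ give
$$\sum_i\delta_i^2=(1+\xi)V=O(\ln n),\qquad \sum_i\delta_i=O(\ln n).$$
Let $k$ be an integer with $1\le|k|\le n^{0.01}$, and write $\omega=k\pi+z$ with $|z|\le\pi/2$. Since $n$ is even,
$$\phi(\omega)=\prod_i\cos w_i,\qquad w_i=z+\delta_i\omega=u_iz+k\pi\delta_i .$$
If $|z|\ge n^{-0.4}$, then
$$|\phi(\omega)|\le\exp\Big(-\tfrac12\sum_i\sin^2w_i\Big)\le\exp\Big(-\tfrac n4\sin^2z+\tfrac12\omega^2\sum_i\delta_i^2\Big)\le e^{-\gamma n^{0.2}}.$$
If $|z|\le n^{-0.4}$, the bound $|\sin w-w\cos w|\le|w|^3$ gives
$$\phi'(\omega)=-\Big(\sum_iu_iw_i\Big)\phi(\omega)+O\Big(\sum_iu_i|w_i|^3\Big)=-nz\,\phi(\omega)+O(n^{0.04}).$$
Integrating this equation yields $\phi(k\pi+z)=\phi(k\pi)e^{-nz^2/2}+O(n^{0.04}|z|)$. As $m$ is odd, the interval around $k\pi$ therefore contributes to (11)
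$$\sqrt{2\pi/n}\;\frac{\phi(k\pi)-(-1)^k+\xi}{\pi^2k^2}.$$
We add these terms to (13), and bound the remaining frequencies by (14). The result is
$$\Delta+\frac2{\pi^2}\sum_{k\ne0}\frac{\phi(k\pi)-(-1)^k}{k^2}\le\xi .$$

Let $q(y)$ be the squared distance from $y$ to the odd integers. Its Fourier series is
$$q(y)=\frac2{\pi^2}\sum_{k\ne0}\frac{\cos\pi ky-(-1)^k}{k^2}.$$
Also $\phi(k\pi)=\mathbb E\cos(k\pi\sum_i\delta_i\varepsilon_i)$. So the last inequality says that $\Delta+\mathbb E\,q(\sum_i\delta_i\varepsilon_i)\le\xi$. Since $q(y)\ge(1-|y|)_+^2$, the inequalities of Jensen and Cauchy–Schwarz give
$$\Delta+w^2\le\xi,\qquad\text{where }w=(1-\sqrt V)_+ .\tag{15}$$

*Locating the efforts.* If $V\le1$, then every $v_i\ge w$, and (10) gives $\Delta+d\ge R(w)V=D(w)$. By (15), $rw^\beta\le\Delta+w^2\le\xi$, so $w=\xi$. In every case, therefore, $V\ge1-|\xi|$. Since $\Delta\le\xi$, inequality (10) now gives
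$$V=1+\xi,\qquad \sum_i\min\{v_i,1\}(v_i-1)^2=\xi .$$
Thus the indices with $v_i\ge1/2$ contribute $\xi$ to $V$ in total, and every other index has $v_i=\xi$. There must be exactly one index of the second kind. So
$$v_n=\xi,\qquad V':=\sum_{i\le m}(v_i-1)^2=\xi .\tag{16}$$

#### Step 4: The efforts are exactly symmetric

We have $V'>0$. Otherwise the budget forces $v_n=0$, and $\mathbf a$ is the excluded committee of size $m$. Let $\bar\ell$ be the mean of $\ell_1,\dots,\ell_m$.

For $i\le m$, the numbers $z_i=v_i^\beta$ are $1+\xi$. They satisfy $\sum_{i\le m}z_i\le m$ and $\sum_{i\le m}(z_i-1)^2\ge V'$. Near $z=1$, the increasing functions $\operatorname{artanh}(tz^{1/\beta})$ and $\lambda(tz^{1/\beta})$ have second derivatives at most $-\gamma h$ and $-\gamma dh^2$, respectively. Here we use $t^2=o(d)$. Taylor's formula gives
$$h-\bar\ell\ge\gamma hV'/n,\qquad \Lambda_*-\sum_{i\le m}\lambda_i\ge\gamma dh^2V'.\tag{17}$$

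Write $L=\bar\ell S+N+\ell_n\varepsilon_n$, where $S=\sum_{i\le m}\varepsilon_i$ and $N=\sum_{i\le m}(\ell_i-\bar\ell)\varepsilon_i$. Put $L^*=L\operatorname{sgn}S$ and $L^*_-=\max\{-L^*,0\}$. Then
$$e^{-|L|}=e^{-L^*}-2\sinh L^*_- .\tag{18}$$
The first term gives the error of simple majority among the first $m$ DReps. The second gives the gain from optimal weights.

*The loss under simple majority.* By symmetry, $\mathbb E[N\mid S]=0$. Jensen's inequality gives $\mathbb Ee^{-L^*}\ge e^{\lambda_n}\mathbb Ee^{-\bar\ell|S|}$. By (17),
$$e^{\Lambda_*-\Lambda}\,\mathbb Ee^{-L^*}\ge\mathbb E\Big[e^{-h|S|}\Big(1+\gamma dh^2V'+\frac{\gamma hV'|S|}n\Big)\Big].$$
We have $\Pr[S=j]\ge\gamma/\sqrt n$ for odd $1\le j\le\sqrt n$. If $h\sqrt n\ge1$, this gives $\mathbb Ee^{-h|S|}\ge\gamma/(h\sqrt n)$. If $h\sqrt n<1$, it gives $\mathbb E[|S|e^{-h|S|}]\ge\gamma\sqrt n$. In both cases,
$$e^{\Lambda_*-\Lambda}\,\mathbb Ee^{-L^*}\ge\mathbb Ee^{-h|S|}+\gamma dhV'/\sqrt n .\tag{19}$$

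*The gain from optimal weights.* By (16) and $|S|\ge1$, we have $L^*\ge h|S|/2-|N|$. Hence
$$\sinh L^*_-\le\frac{8|N|^3\sinh|N|}{h^3|S|^3}.$$
Put $\sigma^2=2h^2V'$, so that $\sum_{i\le m}(\ell_i-\bar\ell)^2\le\sigma^2$ and $\sigma\to0$. Given $S$, the variable $N/2$ is the sum of at most $m$ draws without replacement from the centered numbers $\ell_i-\bar\ell$. By [7, Theorem 4], drawing with replacement does not decrease the expectation of a continuous convex function of such a sum. Therefore
$$\mathbb E\big[e^{\pm N/\sigma}\mid S\big]\le\Big(\frac1m\sum_{i\le m}e^{\pm2(\ell_i-\bar\ell)/\sigma}\Big)^m\le(1+C/m)^m=O(1).$$
It follows that $\mathbb E[|N|^3\sinh|N|\mid S]\le C\sigma^4$. Since $S$ is odd and $\Pr[S=j]\le C/\sqrt n$ for every $j$,
$$\mathbb E\sinh L^*_-\le Ch(V')^2\,\mathbb E|S|^{-3}\le Ch(V')^2/\sqrt n .\tag{20}$$

Combine (1) with (18)–(20), and recall that $e^{\Lambda_*-\Lambda}=1+\xi$. We get
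$$e^{\Lambda_*}\big(M_m(t)-T(\mathbf a)\big)\ge\frac{hV'}{\sqrt n}\,(\gamma d-CV').$$
The right side is positive, because $0<V'=\xi$ and $d\ge\gamma/\ln n$. This contradicts $T(\mathbf a)\ge M_m(t)$ and proves the theorem. ∎
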